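# Minimax forecasting of the misclassification probability for multi-class classification based on the Euclidean distance in high-dimensional normal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pilot study provides about $N$ observations per class. We ask how well it can forecast the misclassification probability of the Euclidean distance-based classifier trained on $M\ge N$ observations per class. The populations are normal, of arbitrary dimension, with unknown, comparable covariance matrices of stable rank at least $r$. For a fixed number of classes, the minimax mean squared error has the exact order
$$\min\Big\{1,\ \frac{M}{N^2}+\min\Big(\frac{M^2}{N^2\min(N,r)},\ \frac Mr\Big)\Big\}.$$
The range of consistent forecasting therefore passes through four regimes, $N\sqrt r$, $N^{3/2}$, $r$ and $N^2$. For well-conditioned covariance matrices and separated means in dimension $p\to\infty$, the whole learning curve beyond $N$ can be estimated if and only if $N/p^{2/3}\to\infty$. We also let the number $q+1$ of classes grow, with $r\le N$ and $(\log q)^{10}=o(r)$. The range of forecasts that are correct up to a factor $1+o(1)$ in $M$ then has the order $N\sqrt{r/\log q}$.

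*Key words and phrases:* multi-class classification, Euclidean distance-based classifier, high-dimensional data, learning curve, minimax rate, probability of misclassification.

## 1 Introduction

Let $\Pi_1,\dots,\Pi_{q+1}$ be populations on $\mathbb R^p$. An observation from $\Pi_h$ has the form
$$x=\Gamma_hz+\mu_h,\qquad \mathrm E z=0,\quad \mathrm{Var}\,z=I_p,\quad \Sigma_h=\Gamma_h\Gamma_h',$$
where the law of $z$ may depend on $h$. Fix $\kappa\ge3$. We use two moment conditions from Hyodo, Yamada and Furukawa (2015).

(C1) $\mathrm Ez_i^4\le\kappa$, $\mathrm Ez_i^2z_k^2=1$ for $i\ne k$, and $\mathrm Ez_iz_kz_lz_m=0$ for $i\notin\{k,l,m\}$.

(C2) The $z_i$ are independent and $\mathrm Ez_i^4\le\kappa$.

Normal populations satisfy (C2), which implies (C1).

Suppose that the classifier is trained on $M_h$ observations from $\Pi_h$, with sample mean $\bar x_h$ and sample covariance matrix $S_h$. The rule of Aoshima and Yata (2014), with equal cut-off points, minimizes
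$$D_h(x)=\|x-\bar x_h\|^2-\mathrm{tr}S_h/M_h$$
over $h$. Its misclassification probability for the first class is
$$e=1-\Pr\big(D_h(x)>D_1(x)\text{ for all }h\ge2\ \big|\ x\in\Pi_1\big),$$
where the probability also averages over the training samples. The available data are independent pilot samples of sizes $N_h$. We take $N_h$ of order $N$ and $M_h$ of order $M\ge N$.

For $M_h=N_h$, Yamada, Hyodo and Seo (2015) gave a consistent estimator of $e$ for two classes. Hyodo et al. (2015) treated several classes by means of an unbiased estimator of the bilinear forms $(\mu_1-\mu_h)'\Sigma_1(\mu_1-\mu_k)$. These works leave open whether such estimators are optimal and whether the eigenvalue condition they impose is needed.

The case $M\gg N$ is the problem of sample size planning. It has been approached by curve fitting (Mukherjee et al., 2003), parametric calculation (Dobbin and Simon, 2007) and imputation (Laber, Shedden and Yang, 2012). The closest theoretical work is Kong and Valiant (2018), who estimate the error of the best linear predictor. They need about $\sqrt p$ observations when the covariance matrix is known. When it is unknown, they need a power of $p$ that tends to one as the accuracy increases. The term $p/N^{3/2}$, which is central below, occurs in their upper bounds and in Lemma A.3 of Hyodo et al. (2015). We know of no earlier matching bounds for $e$.

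We determine the minimax risk for normal populations with comparable covariance matrices and fixed $q$. Let $r$ be a lower bound for $\mathrm{tr}\Sigma_1^2/\max_h\|\Sigma_h\|^2$. Then $e$ can be estimated consistently if and only if $M$ is of smaller order than the following horizon.

| range of $r$ | $r\le N$ | $N\le r\le N^{3/2}$ | $N^{3/2}\le r\le N^2$ | $r\ge N^2$ |
|---|---|---|---|---|
| horizon | $N\sqrt r$ | $N^{3/2}$ | $r$ | $N^2$ |

For $M\asymp N$ the minimax risk has the order $1/N+1/r$. Thus a plug-in estimator built from the statistics of Hyodo et al. is rate-optimal, and their eigenvalue condition cannot be dropped. We also show that for $r\le N$ and $(\log q)^{10}=o(r)$, a growing number of classes shortens the horizon by the factor $\sqrt{\log q}$, if a relative error $o(1)$ in $M$ is allowed.

Section 2 gives a normal approximation that is uniform in the mean vectors. Section 3 constructs the estimators, and Section 4 proves their optimality. Section 5 treats a growing number of classes. Section 6 lists the limitations, and the Appendix contains auxiliary lemmas.

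## 2 Normal approximation for the Euclidean distance-based classifier

Vectors in $\mathbb R^q$ are indexed by $H=\{2,\dots,q+1\}$. Put
$$\delta_h=\mu_1-\mu_h,\quad b_h=\|\delta_h\|^2,\quad \Theta=(\delta_h'\Sigma_1\delta_k)_{h,k\in H},\quad \Lambda=\max_h\|\Sigma_h\|,$$
$$T_h=\mathrm{tr}\Sigma_1\Sigma_h,\quad T=T_1,\quad t=M/N,\quad s^2=T/M,\quad s_h^2=4T_h/M_h .$$
Throughout we assume (C1) and the following conditions, where $r\ge1$.

(A0) $8\le N\le M$, $N_1\ge N$, $N\le N_h\le\kappa N$ for $h\in H$, and $M\le M_h\le\kappa M$ for all $h$.

(A1) $T>0$, $\Lambda^2\le T/r$, and $T_h\ge T/\kappa$, $\mathrm{tr}\Sigma_h^2\le\kappa T$ for all $h$.

The condition $\mathrm{tr}\Sigma_h^4/(\mathrm{tr}\Sigma_h^2)^2\to0$ of Hyodo et al. amounts to $r\to\infty$. The mean vectors are unrestricted. Positive constants $c,C$ depend only on $q$ and $\kappa$. Note that $s_h\asymp s$ and $\Lambda/s\le\sqrt{M/r}$. Expanding the fourth moments in (C1) gives, for $y=\Gamma_hz$ and any square matrix $A$,
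$$\mathrm{Var}(y'Ay)\le\kappa\|\Gamma_h'A\Gamma_h\|_F^2. \tag{2.1}$$

For a covariance matrix $A$, let $F(u,A)=\Pr(u_h+\zeta_h>0\text{ for all }h\in H)$ with $\zeta\sim\mathcal N(0,A)$. Define
$$\Omega^\circ=s_1^2\mathbf 1\mathbf 1'+\mathrm{diag}(s_h^2),\qquad \Omega=4\Theta+\Omega^\circ,\qquad \sigma_h^2=\Omega_{hh}.$$
For $x\in\Pi_1$ let $y=x-\mu_1$ and $V_h=2\delta_h'y$. Put $\eta=0$ if $\Pi_1$ is normal, and $\eta=\max_{h,i}|(\Gamma_1'\delta_h)_i|/\sigma_h$ otherwise. Condition (A3) of Hyodo et al. implies $\eta\to0$.

**Theorem 2.1** *Under (C1), (A0) and (A1), the following hold.*

(i) $|1-e-\mathrm EF(b+V,\Omega^\circ)|\le C(M^{-1/2}+r^{-1/2})$.

(ii) $|\mathrm EF(b+V,\Omega^\circ)-F(b,\Omega^\circ)|\le C(M/r)^{1/2}$.

(iii) *If $\Pi_1$ satisfies (C2), then* $|\mathrm EF(b+V,\Omega^\circ)-F(b,\Omega)|\le C\eta^{1/4}$.

**Proof.** (i) We use Theorem 3.1 of Chen and Shao (2007). Consider a centred U-statistic of degree two on $n$ observations, with kernel variance $\varsigma^2$ and first projection $g$ of variance $\varsigma_1^2>0$. Its Kolmogorov distance from $\mathcal N(0,4\varsigma_1^2/n)$ is at most $Cn^{-1/2}(\mathrm E|g|^3/\varsigma_1^3+\varsigma/\varsigma_1)$.

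Given $x$, the $D_h(x)$ are independent U-statistics with kernels $(x-x_j)'(x-x_k)$ and means $\|x-\mu_h\|^2$. Here
$$\varsigma_1^2=\tau_h:=(y+\delta_h)'\Sigma_h(y+\delta_h),\qquad \varsigma^2=2\tau_h+\mathrm{tr}\Sigma_h^2,$$
and $\mathrm E|g|^3\le C\varsigma_1^3$ by (2.1). We have $\mathrm E\tau_h=T_h+\delta_h'\Sigma_h\delta_h$ and
$$\mathrm{Var}\,\tau_h\le2\kappa\,\mathrm{tr}(\Sigma_1\Sigma_h)^2+8\delta_h'\Sigma_h\Sigma_1\Sigma_h\delta_h\le C\Lambda^2\mathrm E\tau_h\le C(\mathrm E\tau_h)^2/r .$$
So $\tau_h\ge\mathrm E\tau_h/2$ for all $h$, except with probability $C/r$. On this event, the conditional law of $D_h(x)$ is within Kolmogorov distance $C(M^{-1/2}+|\tau_h/\mathrm E\tau_h-1|)$ of $\mathcal N(\|x-\mu_h\|^2,4\mathrm E\tau_h/M_h)$.

As a function of any single $D_h$, the event of correct classification is a half-line or is empty. We may therefore replace the $D_h$ by these normal variables one at a time, at an expected cost of $C(M^{-1/2}+r^{-1/2})$. Also $\|x-\mu_h\|^2-\|x-\mu_1\|^2=b_h+V_h$.

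It remains to replace $\mathrm E\tau_h$ by $T_h$ for $h\in H$. If $b_h\le\sqrt T$, the variance changes by a relative amount at most $\Lambda b_h/T_h\le Cr^{-1/2}$, which bounds the cost. If $b_h>\sqrt T$, Chebyshev's inequality shows that the $h$-th constraint fails, under either variance, with probability at most $C(\Lambda b_h+s^2)/b_h^2\le C(r^{-1/2}+M^{-1})$.

(ii) Write $G(u)=F(u,\Omega^\circ)=\mathrm E\prod_h\Phi((u_h-s_1Z)/s_h)$ with $Z$ standard normal, and put $m_h=\max(b_h,s)$. Differentiation and the Cauchy–Schwarz inequality give
$$|\partial_hG|\le Cs^{-1}\exp(-cu_h^2/s^2),\qquad |\partial_h\partial_kG|\le Cs^{-2}\exp\{-c(u_h^2+u_k^2)/s^2\}.$$
If $|u_h-b_h|\le m_h/2$ for all $h$, these are at most $C/m_h$ and $C/(m_hm_k)$. Hence
$$|G(b+V)-G(b)-\nabla G(b)'V|\le C\sum_hV_h^2/m_h^2$$
when all $|V_h|\le m_h/2$. Otherwise the same bound follows from $0\le G\le1$. Now use $\mathrm EV=0$ and $\mathrm EV_h^2/m_h^2\le4\Lambda b_h/m_h^2\le4\Lambda/s$.

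(iii) For normal $\Pi_1$ the two quantities are equal. In general, divide the $h$-th coordinate by $\sigma_h$ and smooth the indicator of the orthant at scale $a$. Replacing the $z_i$ by standard normal variables one at a time costs at most
$$Ca^{-3}\sum_i\max_h|(\Gamma_1'\delta_h)_i|^3/\sigma_h^3\le Ca^{-3}\eta .$$
The smoothing costs $Ca$, since the resulting coordinates have unit variance and are normal. Take $a=\eta^{1/4}$. □

## 3 Estimation of probability of misclassification

Take four disjoint blocks of size $2\lfloor N_h/8\rfloor$ from each pilot sample. Let $d_h$ be the mean of the first block of $\Pi_1$ minus that of $\Pi_h$. Define $d_h^*$ in the same way from the second blocks. Let $\tilde S_h$ be the average of $(x-x^*)(x-x^*)'/2$ over consecutive disjoint pairs in the third block of $\Pi_h$. Define $\tilde S_1^*$ in the same way from the fourth block of $\Pi_1$. Unbiased estimators are
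$$\hat b_h=d_h'd_h^*,\qquad \hat\Theta_{hk}=\tfrac12(d_h'\tilde S_1d_k^*+d_k'\tilde S_1d_h^*),\qquad \hat T_h=\mathrm{tr}\,\tilde S_1^*\tilde S_h .$$
Averaging them over permutations within each sample gives the U-statistics used by Chen and Qin (2010) and Hyodo et al. (2015). This does not increase variances, so Theorem 3.1 also holds for those statistics.

Substitution gives $\hat\Omega^\circ$ and $\hat\Omega=4\hat\Theta+\hat\Omega^\circ$. Obtain $\hat\Omega^+$ by scaling $\hat\Omega$ to unit diagonal, setting its negative eigenvalues to zero, and scaling back. If a diagonal element is not positive, put $\hat\Omega^+=I_q$. Define
$$\hat e=1-F(\hat b,\hat\Omega^+),\qquad \hat e^\circ=1-F(\hat b,\hat\Omega^\circ),\qquad K=\min(N_1,r).$$

**Theorem 3.1** *Under (C1), (A0) and (A1),*
$$\mathrm E(\hat e^\circ-e)^2\le C\Big(\frac M{N^2}+\frac Mr\Big).$$
*If $\Pi_1$ also satisfies (C2), then*
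$$\mathrm E(\hat e-e)^2\le C\Big(\frac M{N^2}+\frac{t^2}K+\eta^{1/2}\Big).$$

**Proof.** First consider $\hat b$. By Lemmas A.1(i) and A.2, for $A=\Omega$ or $A=\Omega^\circ$,
$$\mathrm E\{F(\hat b,A)-F(b,A)\}^2\le\frac C{s^2}\Big\{\frac{\Lambda(s+\Lambda)}N+\frac T{N^2}\Big\}\le C\Big(\frac M{N^2}+\frac tr\Big).$$

Next put $E=\Omega^{-1/2}(\hat\Omega-\Omega)\Omega^{-1/2}$. If $\|E\|_F\le1/2$, then $\hat\Omega^+=\hat\Omega$. Pinsker's inequality then bounds the total variation distance between $\mathcal N(0,\hat\Omega)$ and $\mathcal N(0,\Omega)$ by $\|E\|_F$. Thus in all cases
$$|F(\hat b,\hat\Omega^+)-F(\hat b,\Omega)|\le2\|E\|_F .$$
We have $u'\Omega u\ge c(u'\Theta u+\|u\|^2s^2)$ and $T/N=ts^2$. Lemma A.1(ii) and (iii) therefore give, for every $u\neq0$,
$$\frac{\mathrm E\{u'(\hat\Omega-\Omega)u\}^2}{(u'\Omega u)^2}\le C\Big(\frac{t^2}{N_1}+\frac{t^2}r+\frac1{N^2}\Big).$$
By polarization, $\mathrm E\|E\|_F^2$ satisfies the same bound. For $\hat\Omega^\circ$ the argument gives $C\{(Nr)^{-1}+N^{-2}\}$. Combine these bounds with Theorem 2.1 and $1/M\le M/N^2$. □

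## 4 Optimality of the estimators

Let $\mathcal N(r)$ be the set of all configurations of $q+1$ normal populations, in any dimension, that satisfy (A1). Let
$$\mathcal R=\inf_{\tilde e}\sup_{\mathcal N(r)}\mathrm E(\tilde e-e)^2,$$
where the infimum is over all functions of the pilot samples.

**Theorem 4.1** *Under (A0), with constants depending only on $q$ and $\kappa$,*
$$\mathcal R\asymp\min\Big\{1,\ \frac M{N^2}+\min\Big(\frac{M^2}{N^2\min(N_1,r)},\ \frac Mr\Big)\Big\}.$$
*This order is attained by $\hat e$ if $t^2/K\le M/r$, and by $\hat e^\circ$ otherwise.*

**Proof.** The upper bound is Theorem 3.1. For the lower bound we use Le Cam's method with the mixture calculation of Ingster and Suslina (2003). Suppose that $e$ is constant under each of two priors, that the two values differ by $\Delta$, and that the laws of the data have $\chi^2\le1$. Then $\mathcal R\ge\Delta^2/16$.

For $h\ge3$ take $\Sigma_h=\Sigma_2$, with means that are the same under both priors and tend to infinity. These samples carry no information, and $e$ tends to the error of the two-class rule. We may thus assume $q=1$. We always take $\mu_1=0$.

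Suppose that $k$ independent coordinates of $\Pi_2$ have unit variance, and that their mean vector $\theta$ is either zero or uniform on $\{\pm\vartheta\}^k$. Then
$$1+\chi^2=\cosh^k(N_2\vartheta^2)\le\exp(kN_2^2\vartheta^4/2). \tag{4.1}$$
It suffices to prove the following three bounds.

*Step 1: $\mathcal R\ge c\min(1,M/N^2)$.* Take $\Sigma_1=\Sigma_2=I_p$, $k=p\ge r$ and $\vartheta^2=a/\sqrt p$, where $a=\min(1/N_2,M^{-1/2})$. By (4.1), $\chi^2\le1$.

Let $p\to\infty$ with the sample sizes fixed. The statistic $D_2-D_1$ is a sum of $p$ independent terms with bounded fourth moments. Their means are $0$ under the first prior and $a/\sqrt p$ under the second. Their variances tend to
$$\omega^2=\sum_{h=1}^2\Big\{\frac4{M_h}+\frac2{M_h(M_h-1)}\Big\}\asymp\frac1M .$$
By the central limit theorem, the two values of $e$ tend to $1/2$ and $\Phi(-a/\omega)$. These differ by at least $ca\sqrt M$.

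*Step 2: $\mathcal R\ge c\min(1,t^2/r)$.* Put $k=\max(4,\lceil r\rceil)$, and let $c_0$ be a small constant. If $k>c_0M$, then $t^2/r\le CM/N^2$ and Step 1 applies. Otherwise take
$$\Sigma_1=\Sigma_2=\mathrm{diag}(I_k,0),\qquad \mu_2=(\theta',\beta)',\qquad \beta^2=2\sqrt{k/m},$$
where $m=(M_1^{-1}+M_2^{-1})^{-1}$. Let $\nu=m\|\theta\|^2$. Under the second prior choose $\vartheta$ so that $\nu=\min(k,t\sqrt k)/(2\kappa)$. Then $\chi^2\le1$ by (4.1).

In the first $k$ coordinates, put $d=\bar x_1-\bar x_2$ and $\varrho=D_2(0)-D_1(0)$. Conditioning on the training samples gives
$$e=\mathrm E\,\Phi\big(-(\beta^2+\varrho)/(2\|d\|)\big).$$
Here $m\|d\|^2$ has the noncentral distribution $\chi_k^2(\nu)$, and $\mathrm E\varrho^2\le C(\nu^2+k)/M^2$. Let $\psi(u)=\Phi(-u^{-1/2})$. The Cauchy–Schwarz inequality yields
$$\big|e-\mathrm E\psi(\chi_k^2(\nu)/k)\big|\le C(\nu+\sqrt k)/\sqrt{Mk}. \tag{4.2}$$

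The Poisson mixture representation gives $\chi^2_k(\nu)=\chi_k^2+Y$ in law. Here $Y\ge0$ is independent of $\chi_k^2$, with $\mathrm EY=\nu$ and $\mathrm EY^2=\nu^2+4\nu$. The function $\psi$ is increasing, $\psi'\ge c$ on $[1/2,3]$, and $\Pr(1/2\le\chi_k^2/k\le2)\ge c$. Using $\min(u,1)\ge u-u^2/4$, we get
$$\mathrm E\psi(\chi_k^2(\nu)/k)-\mathrm E\psi(\chi_k^2/k)\ge c\,\mathrm E\min(Y/k,1)\ge c\nu/(2k).$$
Since $\nu\ge\sqrt k/(2\kappa)$, the errors (4.2) under the two priors total at most $C\sqrt{c_0}\,\nu/k$. For small $c_0$ we obtain $\Delta\ge c\nu/k$, as required.

*Step 3: $\mathcal R\ge c\min(1,t^2/N_1,M/r)$.* Let $p\ge M$, $\beta^4=p/M$ and $0<\lambda\le1/2$. Draw $u$ uniformly from $\{\pm p^{-1/2}\}^p$, and take $\mu_2=\beta u$ and $\Sigma_2=I_p$. The two priors differ only in
$$\Sigma_1=I_p\qquad\text{or}\qquad\Sigma_1=I_p+\lambda uu'.$$

By Theorem 2.1, $e=\Phi(-\beta^2/\sigma_2)+O(M^{-1/2})$, with $\sigma_2^2\asymp p/M=\beta^4$. The second prior increases $\sigma_2^2$ by at least $4\lambda\beta^2$. Hence
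$$\Delta\ge c\lambda\sqrt{M/p}-CM^{-1/2}. \tag{4.3}$$

The sample from $\Pi_2$ has the same law under both priors. Given that sample, let $u$ and $u^*$ be independent posterior draws. Integrating the product of two Gaussian likelihood ratios, as in Cai, Ma and Wu (2015), gives
$$1+\chi^2=\mathrm E\{1-\lambda^2(u'u^*)^2\}^{-N_1/2}\le\mathrm E\exp\{N_1\lambda^2(u'u^*)^2\}.$$

Unconditionally, $u'u^*$ is the average of $p$ independent and identically distributed signs. Put $a=N_2\beta^2/p=N_2/\sqrt{pM}$. The signs have mean
$$\mathrm E\tanh^2(a+\sqrt aZ)\le\min(1,a+a^2)\le2a .$$
By Hoeffding's lemma, their centred average is sub-Gaussian with variance proxy $1/p$. Therefore
$$1+\chi^2\le\exp(8N_1\lambda^2a^2)\,(1-4N_1\lambda^2/p)^{-1/2}.$$
So $\chi^2\le1$ whenever
$$N_1\lambda^2\{N^2/(pM)+1/p\}\le c_1, \tag{4.4}$$
where $c_1$ is a small constant.

By Step 1 we may assume $M\le N^2$. Take $p=\max(M,\lceil3r\rceil)$, so that (A1) holds, and $\lambda=c\min\{1,t\sqrt{p/(MN_1)}\}$. Then (4.4) holds, and the first term in (4.3) is at least $c\min(1,t/\sqrt{N_1},\sqrt{M/r})$. If this term is at least $2CM^{-1/2}$, we are done. Otherwise its square is at most $C'/M\le C'M/N^2$, and Step 1 applies. □

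**Corollary 4.1** *Let $q$ be fixed and assume (A0). Uniformly consistent estimation of $e$ over $\mathcal N(r)$ is possible if and only if*
$$M=o\big(\min\{N^2,\ \max(N\sqrt K,\,r)\}\big).$$
*The same holds if we add all configurations satisfying (C1) and (A1) for which $\Pi_1$ satisfies (C2) and $\eta\le\eta_N$, for a given sequence $\eta_N\to0$. If $M\asymp N$, then $\mathcal R\asymp1/N+1/r$.*

This follows from Theorems 3.1 and 4.1. For $N_1\asymp N$ it gives the table in Section 1.

When the spectra are bounded and the classes are separated, one pilot sample can determine the whole learning curve. Write $e(M)$ and $\hat e(M)$ for the case of training sizes $M_h=M$.

**Corollary 4.2** *Let $q$ be fixed, $N\le N_h\le\kappa N$ for all $h$, and $p\to\infty$. Consider all normal configurations in $\mathbb R^p$ with $b_h\ge1$ for $h\in H$ and with all eigenvalues of all $\Sigma_h$ in $[1/2,2]$. If $N/p^{2/3}\to\infty$, then*
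$$\sup_{M\ge N}|\hat e(M)-e(M)|\xrightarrow{p}0$$
*uniformly over these configurations. Otherwise no estimator of $e(p)$ is uniformly consistent.*

**Proof.** Condition (A1) holds with $r=p/16$ and $\kappa$ replaced by $\max(\kappa,16)$. Also $\Theta_{hh}\ge1/2$. Suppose $N/p^{2/3}\to\infty$. Lemma A.1 and polarization give
$$\hat b_h/b_h\xrightarrow p1,\qquad \hat T_h/T_h\xrightarrow p1,\qquad(\hat\Theta_{hk}-\Theta_{hk})/(\Theta_{hh}\Theta_{kk})^{1/2}\xrightarrow p0 .$$
These statistics do not involve $M$. So the correlations in $\Omega$ and the numbers $\Phi(b_h/\sigma_h)$ are estimated consistently, simultaneously for all $M$. The orthant probability is a continuous function of these quantities on a compact set. Theorem 2.1 completes this part.

If $N^3\le Ap^2$ along a subsequence, use Step 3 with $M=p$, so that $\beta=1$. Condition (4.4) holds for a constant $\lambda>0$ depending on $A$. By (4.3), $\Delta$ stays away from zero. □

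## 5 Growing number of classes

We now let $q\to\infty$ and put $\ell=\log q$. Constants in this section depend only on $\kappa$. For $\gamma\in[1/2,2]$, let $e[\gamma]$ be the misclassification probability with training sizes $\lceil\gamma M_h\rceil$.

We use a different repair of $\hat\Theta$. Put $\hat w_h^2=|\hat\Theta_{hh}|+\hat T_1/N$. Let $\tilde\Theta$ be a positive semidefinite matrix that minimizes
$$\max_{h,k}|\tilde\Theta_{hk}-\hat\Theta_{hk}|/(\hat w_h\hat w_k).$$
Define $\tilde\Omega=4\tilde\Theta+\hat\Omega^\circ$ and $\tilde e=1-F(\hat b,\tilde\Omega)$.

**Theorem 5.1** *Assume (A0), $N_1\le\kappa N$, $q\to\infty$ and $\ell^{10}=o(K)$.*

(i) *If $M=o(N\sqrt{K/\ell})$, there is a sequence $\varepsilon\to0$ such that, uniformly over $\mathcal N(r)$,*
$$e[1+\varepsilon]-o_p(1)\le\tilde e\le e[1-\varepsilon]+o_p(1).$$
*If $M=o(N\sqrt{K/\ell^3})$, then also $\tilde e-e\xrightarrow p0$ uniformly.*

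(ii) *If $r\le M$ and $M\ge C_0N\sqrt{r/\ell}$, where $C_0$ depends only on $\kappa$, there are two priors on $\mathcal N(r)$ with the following properties. The total variation distance between the laws of the pilot data tends to zero. In prior probability, $\sup_\gamma e[\gamma]\to0$ under the first and $\inf_\gamma e[\gamma]\to1$ under the second.*

For $r\le N$ we have $K=r$, so the two parts meet at the order $N\sqrt{r/\log q}$.

**Proof.** For a standard normal vector $w$, each of the bounds
$$|a'w|\le C\sqrt\ell\,\|a\|,\qquad |w'Aw-\mathrm{tr}A|\le C(\sqrt\ell\,\|A\|_F+\ell\|A\|) \tag{5.1}$$
fails with probability at most $2q^{-3}$. The second is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). We apply (5.1) $O(q^2)$ times, so the bounds below hold simultaneously with probability tending to one. Put $\alpha=\sqrt\ell K^{-1/4}$ and $\Omega[\gamma]=4\Theta+\Omega^\circ/\gamma$.

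*Step 1: approximation.* With $M_h'=\lceil\gamma M_h\rceil$, normality gives
$$D_h(x)=\|x-\mu_h\|^2+2\sqrt{\tau_h/M_h'}\,Z_h+U_h .$$
The $Z_h$ are independent standard normal variables, independent of $x$. The term $U_h$ is the centred U-statistic with kernel $(x_j-\mu_h)'(x_k-\mu_h)$. By (5.1),
$$|U_h|\le C\ell\sqrt T/M,\qquad |\sqrt{\tau_h}-\sqrt{T_h}|\le\sqrt{\Lambda b_h}+C\Lambda\sqrt\ell,\qquad |Z_h|\le C\sqrt\ell .$$
Thus $(D_h-D_1)_{h\in H}=b+\zeta+R$, where $\zeta\sim\mathcal N(0,\Omega[\gamma])$ and
$$|R_h|\le C\big(\sqrt{\ell\Lambda b_h/M}+\ell\Lambda/\sqrt M+\ell\sqrt T/M\big)\le C\alpha(b_h+s).$$
The last step uses $\sqrt{\ell\Lambda b_h/M}\le\alpha b_h+\ell\Lambda/(\alpha M)$. Since $\alpha\ell\to0$, Lemma A.3 gives
$$e[\gamma]=1-F(b,\Omega[\gamma])+o(1), \tag{5.2}$$
uniformly in $\gamma$ and over $\mathcal N(r)$.

*Step 2: estimation errors.* Under the assumption of (i), $\Delta:=t\sqrt{\ell/K}\to0$, and in particular $t\le\sqrt K$. Apply (5.1) to the decompositions in the proof of Lemma A.1, conditioning on one block at a time. With $w_h^2=\Theta_{hh}+T/N$, this gives
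$$|\hat b_h-b_h|\le C\sqrt\ell\big(\sqrt{\Lambda b_h/N}+\sqrt T/N\big)\le C\alpha(b_h+s),$$
$$|\hat T_h/T_h-1|\le C\sqrt{\ell/N},\qquad |\hat\Theta_{hk}-\Theta_{hk}|\le C\sqrt{\ell/K}\,w_hw_k .$$
For the last bound, write $d_h=\delta_h+\xi_h$ and $d_k^*=\delta_k+\xi_k^*$. First, $d_h'\Sigma_1d_h\le Cw_h^2$ and likewise for $d_k^*$, so $|d_h'(\tilde S_1-\Sigma_1)d_k^*|\le C\sqrt{\ell/N}\,w_hw_k$. Second, each of $\delta_h'\Sigma_1\xi_k^*$, $\xi_h'\Sigma_1\delta_k$ and $\xi_h'\Sigma_1\xi_k^*$ is at most $C\sqrt{\ell/r}\,w_hw_k$ in absolute value.

It follows that $\hat w_h\asymp w_h$. Since $\Theta$ is a candidate in the minimization, $\tilde\Theta$ satisfies the same bound as $\hat\Theta$. Moreover $w_hw_k\le C\sqrt t\,\sigma_h\sigma_k+ts^2$. Hence $\tilde\Omega-\Omega=E^{(1)}+E^{(2)}$ for symmetric matrices with
$$|E^{(1)}_{hk}|\le\rho^2\sigma_h\sigma_k,\qquad |E^{(2)}_{hk}|\le C\Delta s^2,\qquad \rho^2=C\sqrt\ell K^{-1/4}.$$
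The assumption $\ell^{10}=o(K)$ gives $\rho\ell\to0$. By Lemma A.3, $1-\tilde e=F(b,\tilde\Omega)+o(1)$.

*Step 3: comparison.* Let $\varepsilon=C_1\Delta$, $\sigma=(\sigma_h)_{h\in H}$, and
$$A=\tilde\Omega+\rho^2\sigma\sigma',\qquad B=\Omega[1-\varepsilon]+\mathrm{diag}(\rho^2\sigma_h^2+E^{(1)}_{hh}).$$
The added matrices are covariances of noise vectors whose coordinates are at most $C\rho\sqrt\ell\,\sigma_h$ with probability tending to one. By Lemma A.3, they change $F$ by $o(1)$. Now
$$B-A=\frac\varepsilon{1-\varepsilon}\Omega^\circ-E^{(2)}+\big\{\mathrm{diag}(\rho^2\sigma_h^2+E^{(1)}_{hh})-E^{(1)}-\rho^2\sigma\sigma'\big\}.$$
The matrix in braces has zero diagonal and nonpositive off-diagonal elements. For $h\ne k$, we have $\Omega^\circ_{hh}+\Omega^\circ_{kk}-2\Omega^\circ_{hk}\ge cs^2$. So for large $C_1$, Lemma A.4 applies with $\varsigma=s_1/2$ and gives $F(b,B)\le F(b,A)+C\varepsilon$. By (5.2), $\tilde e\le e[1-\varepsilon]+o(1)$.

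The other inequality follows in the same way from
$$A=\Omega[1+\varepsilon]+\rho^2\sigma\sigma',\qquad B=\tilde\Omega+\mathrm{diag}(\rho^2\sigma_h^2-E^{(1)}_{hh}).$$

For $\gamma\in[1-\varepsilon,1+\varepsilon]$, passing from $\Omega[1+\varepsilon]$ to $\Omega[\gamma]$ adds noise whose coordinates are at most $C\sqrt{\varepsilon\ell}\,s$ with probability tending to one. The variable $\min_h(b_h+\zeta_h)$ has density at most $C/s$, because of the common normal term. Thus $F$ changes by $o(1)$ if $\varepsilon\ell\to0$. This proves the last assertion of (i).

*Step 4: proof of (ii).* We hide a sparse group of classes, as in the detection problem of Donoho and Jin (2004). Let $k=\lceil r\rceil$ and $\Sigma_h=\mathrm{diag}(I_k,0)$ for all $h$, so that $s^2=k/M\le1$. Take $\mu_1=0$ and $\mu_h=(\theta_h',\beta)'$, with $\beta^2=8s\sqrt\ell$.

Under the first prior, all $\theta_h$ vanish. Then $\Omega[\gamma]_{hh}\le16s^2$, and $1-F(b,\Omega[\gamma])\le q\exp(-2\ell)\to0$.

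Under the second prior, each class in $H$ is independently active with probability $q^{-3/4}$. An active class has $\theta_h\sim\mathcal N(0,36I_k/M)$, and the others have $\theta_h=0$. There are $(1+o_p(1))q^{1/4}$ active classes. With probability tending to one, all of them have $\|\theta_h\|^2\le72s^2=o(s\sqrt\ell)$.

Given $y$, the active $V_h$ are independent centred normal variables with variance $144s^2(1+o_p(1))$. Their minimum is therefore $-(6\sqrt2+o_p(1))s\sqrt\ell$. At the minimizing class, the remaining normal noise is $O_p(s)$ uniformly in $\gamma$. Since $6\sqrt2>8$, the prior mean of $\sup_\gamma F(b,\Omega[\gamma])$ tends to zero. By (5.2), the assertions on $e[\gamma]$ follow.

Finally, independence over the classes gives, for large $C_0$,
$$1+\chi^2\le\prod_{h\in H}\Big\{1+q^{-3/2}\big(1-36^2N_h^2/M^2\big)^{-k/2}\Big\}\le\big\{1+q^{-3/2}\exp(Ck/t^2)\big\}^q\le(1+q^{-5/4})^q .$$
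The last expression tends to one. □

## 6 Concluding Remarks

For normal populations and a fixed number of classes, Theorem 4.1 gives the exact order of the risk in the pilot sizes, the training size and the stable rank. The horizon $N^{3/2}$ comes from the bilinear forms $\delta_h'\Sigma_1\delta_k$. Step 3 of its proof shows that a small increase of variance along the unknown mean difference can change the future error while remaining undetectable in the pilot data.

The results concern equal cut-off points and the worst case over the mean vectors. The value of $r$ is used only to choose between $\hat e$ and $\hat e^\circ$. For growing $q$, our bounds match only when $r=O(N)$ and a relative error $o(1)$ in $M$ is allowed. Without that allowance, a factor $\log q$ remains between the sufficient and the necessary conditions. We have not studied finite-sample performance numerically.

## Appendix

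**Lemma A.1** *Under (C1), (A0) and (A1), for $u\in\mathbb R^q$ and $v=u'\Theta u+\|u\|^2T/N$,*

(i) $\mathrm E(\hat b_h-b_h)^2\le C(\Lambda b_h/N+T/N^2)$,

(ii) $\mathrm E(\hat T_h/T_h-1)^2\le C\{(Nr)^{-1}+N^{-2}\}$,

(iii) $\mathrm E\{u'(\hat\Theta-\Theta)u\}^2\le C\{v^2/N_1+v\|u\|^2T/(Nr)\}$.

**Proof.** Let $\delta=\sum u_h\delta_h$, $d=\sum u_hd_h$ and $d^*=\sum u_hd_h^*$. The vectors $d-\delta$ and $d^*-\delta$ are independent and centred. Their common covariance matrix $\Xi$ satisfies
$$\|\Xi\|\le C\|u\|^2\Lambda/N,\qquad \mathrm{tr}\,\Xi\Sigma_1\le C\|u\|^2T/N,\qquad \mathrm{tr}\,\Xi^2\le C\|u\|^4T/N^2 .$$
Part (i) follows from $\mathrm{Var}(d'd^*)=2\delta'\Xi\delta+\mathrm{tr}\,\Xi^2$.

Inequality (2.1) also holds for the pair differences $(x-x^*)/\sqrt2$. For (iii), write
$$u'(\hat\Theta-\Theta)u=d'(\tilde S_1-\Sigma_1)d^*+(d'\Sigma_1d^*-\delta'\Sigma_1\delta).$$
By (2.1), the first term has second moment at most $C(\mathrm Ed'\Sigma_1d)^2/N_1\le Cv^2/N_1$. The second has variance
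$$2\delta'\Sigma_1\Xi\Sigma_1\delta+\mathrm{tr}(\Xi\Sigma_1)^2\le C\Lambda\|\Xi\|v .$$

For (ii), write $\hat T_h-T_h=\mathrm{tr}(\tilde S_1^*-\Sigma_1)\tilde S_h+\mathrm{tr}\Sigma_1(\tilde S_h-\Sigma_h)$. By (2.1), its variance is at most $(C/N)\{\mathrm E\,\mathrm{tr}(\tilde S_h\Sigma_1)^2+\mathrm{tr}(\Sigma_h\Sigma_1)^2\}$. Moreover,
$$\mathrm E\,\mathrm{tr}(\tilde S_h\Sigma_1)^2\le\mathrm{tr}(\Sigma_h\Sigma_1)^2+CT_h^2/N,\qquad \mathrm{tr}(\Sigma_h\Sigma_1)^2\le\Lambda^2T_h. \qquad\square$$

**Lemma A.2** *Under (A0) and (A1), for $A\in\{\Omega,\Omega^\circ\}$ and any $u\in\mathbb R^q$,*
$$|F(u,A)-F(b,A)|\le C\sum_h\frac{|u_h-b_h|}s\min\Big\{1,\frac{s+\Lambda}{b_h}\Big\}.$$

**Proof.** The left side is at most the sum over $h$ of the probability that $\zeta_h$ lies between $-u_h$ and $-b_h$. The variable $\zeta_h$ is the sum of a centred normal variable with variance of order $s^2$ and an independent centred variable $Y$ with variance at most $4\Lambda b_h$. Its density is at most $C/s$, which settles the case $b_h\le s+\Lambda$.

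Outside $[-b_h/2,b_h/2]$, the density is at most
$$Cs^{-1}\Pr(|Y|>b_h/4)+C/b_h\le C(s+\Lambda)/(sb_h).$$
This settles the case $|u_h-b_h|\le b_h/2$. In the remaining case, bound the probability by $1\le2|u_h-b_h|/b_h$. □

**Lemma A.3** *Let $q\ge3$, $\ell=\log q$ and $\zeta\sim\mathcal N(0,A)$ with all $A_{hh}>0$. Let $b_h\ge0$ and $0\le\alpha\le1/4$. Suppose that a random vector $R$, which may depend on $\zeta$, satisfies $|R_h|\le\alpha(b_h+\sqrt{\ell A_{hh}})$ for all $h$, except with probability $\pi$. Then, for an absolute constant $C$,*
$$|\Pr(b_h+\zeta_h+R_h>0\text{ for all }h)-F(b,A)|\le C(\alpha\ell+q^{-1}+\pi).$$

**Proof.** Rescale so that $A_{hh}=1$. The constraints with $b_h>4\sqrt\ell$ keep a threshold of at least $2\sqrt\ell$ after the perturbation. The probability that any of them fails is at most $q^{-1}$. The other thresholds move by at most $5\alpha\sqrt\ell$.

Nazarov's inequality (see Chernozhukov, Chetverikov and Kato, 2017) states that, for a centred normal vector in $\mathbb R^q$ with unit variances,
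$$\Pr(\zeta\le u+a\mathbf 1)-\Pr(\zeta\le u)\le a(\sqrt{2\log q}+2)$$
for all $u$ and $a>0$. Apply it with $a=10\alpha\sqrt\ell$. □

The last lemma is a version of the Sudakov–Fernique inequality for distribution functions. Its constant does not depend on $q$. The interpolation is the standard one, as in Chatterjee (2005).

**Lemma A.4** *Let $\varsigma>0$, and let $A-\varsigma^2\mathbf 1\mathbf 1'$ and $B-\varsigma^2\mathbf 1\mathbf 1'$ be positive definite. If $E=B-A$ satisfies $E_{hh}+E_{kk}-2E_{hk}\ge0$ for all $h,k$, then*
$$F(b,B)\le F(b,A)+\max_h|E_{hh}|/\varsigma^2 .$$

**Proof.** Let $F_a=F(\cdot,A+aE)$ for $0\le a\le1$, and put $\partial_0=\sum_h\partial_h$. The heat equation gives
$$\frac{dF_a}{da}=\frac12\sum_{h,k}E_{hk}\partial_h\partial_kF_a=\frac12\sum_hE_{hh}\partial_h\partial_0F_a-\frac14\sum_{h\ne k}(E_{hh}+E_{kk}-2E_{hk})\partial_h\partial_kF_a .$$
Since $F_a$ is a distribution function, $\partial_h\partial_kF_a\ge0$ for $h\ne k$. The last sum is therefore nonnegative.

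Let $G=F(\cdot,A+aE-\varsigma^2\mathbf 1\mathbf 1')$, and let $\phi_\varsigma$ be the density of $\mathcal N(0,\varsigma^2)$. Then $F_a(b)=\int G(b-w\mathbf 1)\phi_\varsigma(w)\,dw$. Since $\partial_hG\ge0$,
$$\sum_h|\partial_h\partial_0F_a(b)|\le\sup|\phi_\varsigma'|\int\partial_0G(b-w\mathbf 1)\,dw=\sup|\phi_\varsigma'|\le\varsigma^{-2}.$$
Integrate over $a$. □

## References

[1] Aoshima, M. and Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Ann. Inst. Stat. Math.*, **66**, 983–1010.

[2] Cai, T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Relat. Fields*, **161**, 781–815.

[3] Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

[4] Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, **13**, 581–599.

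[5] Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, **38**, 808–835.

[6] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

[7] Dobbin, K. K. and Simon, R. M. (2007). Sample size planning for developing classifiers using high-dimensional DNA microarray data. *Biostatistics*, **8**, 101–117.

[8] Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, **32**, 962–994.

[9] Hyodo, M., Yamada, Y. and Furukawa, H. (2015). Estimation of misclassification probability for multi-class classification based on the Euclidean distance in high-dimensional data. Preprint.

[10] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

[11] Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

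[12] Laber, E. B., Shedden, K. and Yang, Y. (2012). An imputation method for estimating the learning curve in classification problems. arXiv:1203.2879.

[13] Mukherjee, S., Tamayo, P., Rogers, S., Rifkin, R., Engle, A., Campbell, C., Golub, T. R. and Mesirov, J. P. (2003). Estimating dataset size requirements for classifying DNA microarray data. *J. Comput. Biol.*, **10**, 119–142.

[14] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, **18**, no. 82.

[15] Yamada, Y., Hyodo, M. and Seo, T. (2015). Estimation of misclassification probability for a distance-based classifier in high-dimensional data. Technical Report No. 15-06, Hiroshima Statistical Research Group.
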